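\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\mypar}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ri}{ri}

\title{Convergence and Divergence of the Alternating Direction Method of Multipliers Under Strong Duality Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical convergence proofs for the Alternating Direction Method of Multipliers (ADMM) need a saddle point. We ask whether the cost of the iterates still converges to the optimal value if the problem merely has no duality gap. The answer is no. We construct a solvable convex problem in $\R^5$, with no duality gap, on which the cost is unbounded from every initial point. Averaging the last $o(k)$ iterates does not repair the method. We also identify the obstruction: a line that is tangent at the origin to the set of constraint residuals without passing through that set. When there is no such line, the cost converges, whether or not the primal and the dual are solvable. This condition covers polyhedral constraints and Slater's condition, and it is the weakest possible among conditions on closed residual sets that are stable under Cartesian products.
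\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM)~\cite{Glowinski,Gabay} is a splitting algorithm for the problem
\begin{equation}\label{Eq:Prob}
\begin{array}{ll}
\text{minimize} & f(x)+g(y)\\
\text{subject to} & x\in X,\ y\in Y\\
& Ax+By=c\,.
\end{array}
\end{equation}
Throughout, $f$ and $g$ are closed proper convex functions on Euclidean spaces, and $X$ and $Y$ are their domains. Given $\rho>0$, an initial point $(y^0,\lambda^0)$, and the augmented Lagrangian
$$
L_\rho(x,y;\lambda)=f(x)+g(y)+\lambda^\top(Ax+By-c)+\frac{\rho}{2}\|Ax+By-c\|^2,
$$
the algorithm computes
\begin{equation}\label{Eq:ADMM}
\left\{
\begin{array}{l}
x^{k+1}\in\arg\min_x L_\rho(x,y^k;\lambda^k)\\[1mm]
y^{k+1}\in\arg\min_y L_\rho(x^{k+1},y;\lambda^k)\\[1mm]
\lambda^{k+1}=\lambda^k+\rho(Ax^{k+1}+By^{k+1}-c)\,.
\end{array}
\right.
\end{equation}
We write $p^k=f(x^k)+g(y^k)$ for the cost and $r^k=Ax^k+By^k-c$ for the residual. The optimal value of~\eqref{Eq:Prob} is $p^\star$, and that of its dual is $d^\star=\sup_\lambda\inf_{x,y}L_0(x,y;\lambda)$. By \emph{strong duality} we mean that $p^\star=d^\star$ and that this number is finite.

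The standard proofs that $p^k\to p^\star$~\cite{Parallel,Eckstein,Boyd} measure the distance from the iterates to a saddle point. Besides strong duality, they therefore need both a primal and a dual solution. Mota, Xavier, Aguiar, and P\"uschel~\cite{Mota} secure all three by assuming that~\eqref{Eq:Prob} is solvable and that $f$ and $g$ are real-valued convex functions restricted to polyhedra. Either solution can be missing in ordinary models. Logistic regression on separable data has no primal solution, and constraint sets that touch tangentially often leave the dual without one.

The method of multipliers, which minimizes over $x$ and $y$ jointly, does not need a dual solution for its cost to converge; see~\cite{Andrews} and the references there. For ADMM, the closest work is by Ryu, Liu, and Yin~\cite{Ryu}. They name $p^k\to p^\star$ as the property one wants under strong duality alone. For Douglas--Rachford splitting, which is ADMM with the constraint $x=y$, they prove that the running mean and the lower limit of the costs equal $p^\star$ in the limit~\cite[Lem.~5]{Ryu}, and they carry their analysis over to ADMM. To our knowledge, it has remained undecided whether the costs themselves converge. Related work treats the primal-dual hybrid gradient method without multipliers~\cite{Malitsky}, and infeasible problems that acquire a saddle point after a shift~\cite{Bauschke}.

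We show that the answer depends on the shape, at the origin, of the \emph{residual set}
$$
S=\{Ax+By-c:\ x\in X,\ y\in Y\}\,.
$$
This set is convex, and it contains $0$ when~\eqref{Eq:Prob} is feasible. Let $\cone S=\{ts:t\ge0,\ s\in S\}$. We say that a line through the origin \emph{grazes} $S$ if it is contained in the closure of $\cone S$ but not in $\cone S$. For example, a disc with the origin on its boundary is grazed by its tangent line. There is no grazing line if $0\in\ri S$ (Slater's condition), if $S$ is polyhedral, if $\cone S$ is closed, or if the closure of $\cone S$ is pointed.

In Section~\ref{Sec:Conv} we prove that strong duality implies $p^k\to p^\star$ whenever no line grazes $S$. In Section~\ref{Sec:Div} we prove our main result: every closed convex set with a grazing line gives rise to a problem with strong duality and $\limsup p^k=+\infty$.

\section{Proof of Convergence}\label{Sec:Conv}

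\begin{thm}[Convergence of the cost]\label{Thm:Conv}
Assume:
\begin{enumerate}
\item Strong duality holds for~\eqref{Eq:Prob}
\item No line grazes the residual set $S$
\item The minima in~\eqref{Eq:ADMM} are attained
\end{enumerate}
Then, for every $\rho>0$ and every initial point,
\begin{enumerate}
\item $p^k\to p^\star$
\item $\|r^k\|=O(1/\sqrt{k})$
\end{enumerate}
\end{thm}

Assumption 3 only says that the algorithm can be run. It is not automatic~\cite{Chen}, but it holds if $A$ and $B$ have full column-rank. In particular, the convergence of the cost in~\cite{Mota} does not require solvability.

\begin{cor}
Let $f$ and $g$ be real-valued convex functions restricted to polyhedral sets, and let $A$ and $B$ have full column-rank. If $p^\star$ is finite, then both claims of Theorem~\ref{Thm:Conv} hold.
\end{cor}

Indeed, strong duality holds by~\cite[Prop.~5.2.1]{Nonlinear}, and the cone generated by a polyhedron containing the origin is closed~\cite[Cor.~19.7.1]{ConvexAnalysis}.

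Our proof starts from the subgradient inequalities used in~\cite{Boyd,Mota,Davis,Ryu}, and inequality~\eqref{Eq:Firm} below is the usual firm nonexpansiveness of the method~\cite{Eckstein}. In place of a Lyapunov function, we split $\lambda^k$ into a part that stays bounded and a part that moves inside a pointed cone. The following lemma provides the splitting.

\begin{lem}\label{Lem:Cone}
Let $S$ be a convex set containing $0$ and let $T$ be the closure of $\cone S$. Let $\Pi$ be the orthogonal projection onto $\Lambda=T\cap(-T)$, and put $T_0=T\cap\Lambda^\perp$. Then there is $v\in\ri T_0$ such that $\|s-\Pi s\|\le v^\top s$ for all $s\in T$.
\end{lem}

\begin{proof}
We have $T=T_0+\Lambda$, and $T_0$ is a closed convex cone containing no line. If $T_0=\{0\}$, take $v=0$. Otherwise, work in the span of $T_0$, where both $T_0$ and its dual cone $T_0^*$ have interior points. If their interiors were disjoint, some $w\neq0$ would satisfy $w^\top s\ge0$ on $T_0$ and $w^\top s\le0$ on $T_0^*$. Then $w\in T_0^*$ and $\|w\|^2\le0$, which is impossible. A common interior point $v$ has $v^\top s>0$ on $T_0\setminus\{0\}$. By compactness, a multiple of it has $v^\top s\ge\|s\|$ on $T_0$. Apply this to $s-\Pi s$.
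\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Conv}]
Dividing $f$, $g$, and $\lambda^k$ by $\rho$, we may take $\rho=1$. Define
$$
a^k=Ax^{k+1}-c,\qquad b^k=-By^k,\qquad u^k=a^k-b^k,\qquad
K_k=f(x^{k+1})+g(y^k)+{\lambda^k}^\top u^k,
$$
and, with $\Pi$ as in Lemma~\ref{Lem:Cone},
$$
\alpha_k=\sqrt{k}\,\|u^k\|,\qquad M_k=\max_{1\le j\le k}\|\Pi\lambda^j\|\,.
$$
The letter $C$ denotes constants independent of $k$. We will establish, for $k\ge1$,
\begin{align}
&\|\lambda^k\|+\|a^k\|=o(\sqrt k),\qquad \|r^{k+1}\|^2+\|b^{k+1}-b^k\|^2\le\|u^k\|^2 \label{Eq:A}\\
&|K_k-p^\star|\le\varepsilon+o(1)\,\alpha_k\qquad\text{for each fixed }\varepsilon>0 \label{Eq:B}\\
&\alpha_k\le C(1+M_k) \label{Eq:C}\\
&\|\Pi\lambda^k\|\le C+o(1)\,\alpha_k\,. \label{Eq:D}
\end{align}
These estimates imply the theorem. By~\eqref{Eq:C} and~\eqref{Eq:D}, $\|\Pi\lambda^k\|\le C+M_k/2$ for all $k$. Hence $M_k$ is bounded, and so is $\alpha_k$. Claim 2 now follows from~\eqref{Eq:A}. Also, $K_k\to p^\star$ by~\eqref{Eq:B}, and
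$$
p^{k+1}=K_k-{\lambda^k}^\top u^k+\bigl(g(y^{k+1})-g(y^k)\bigr)\,.
$$
By~\eqref{Eq:Opt} below, the last term lies between ${\lambda^k}^\top(b^{k+1}-b^k)$ and ${\lambda^{k+1}}^\top(b^{k+1}-b^k)$. So both corrections to $K_k$ are $o(\sqrt k)\,O(1/\sqrt k)$, which proves claim 1.

\mypar{Basic inequalities}
For $k\ge1$, the optimality conditions of~\eqref{Eq:ADMM} read
\begin{equation}\label{Eq:Opt}
-A^\top(\lambda^k+u^k)\in\partial f(x^{k+1}),\qquad -B^\top\lambda^k\in\partial g(y^k)\,.
\end{equation}
Adding the two subgradient inequalities gives, for all $(x,y)\in X\times Y$,
\begin{equation}\label{Eq:Sub}
L_0(x,y;\lambda^k)\ge K_k-{u^k}^\top(Ax-c-a^k)\,.
\end{equation}
At $(x,y)=(x^{j+1},y^j)$, with $j\ge1$, this becomes
\begin{equation}\label{Eq:Pair}
K_k-K_j\le {u^j}^\top(\lambda^k-\lambda^j)+{u^k}^\top(a^j-a^k)\,.
\end{equation}
Put $z^k=\lambda^k+a^k$. The multiplier update gives $z^{k-1}=\lambda^k+b^k$, so $z^k-z^{k-1}=u^k$. Adding~\eqref{Eq:Pair} to the same inequality with $j$ and $k$ exchanged yields $(u^k-u^j)^\top(z^k-z^j)\le0$. For $j=k+1$, this is
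\begin{equation}\label{Eq:Firm}
\|u^{k+1}\|^2+\|u^{k+1}-u^k\|^2\le\|u^k\|^2.
\end{equation}
Finally, take the indices $(k+1,k)$ in place of $(k,j)$ in~\eqref{Eq:Pair}. Since $a^{k+1}-a^k=u^{k+1}-r^{k+1}$,
\begin{equation}\label{Eq:Energy}
\|u^{k+1}\|^2\le K_k-K_{k+1}+{r^{k+1}}^\top(u^k+u^{k+1})\,.
\end{equation}

\mypar{Proof of~\eqref{Eq:A} and~\eqref{Eq:B}}
Fix $\varepsilon>0$. By strong duality, there are a feasible $(\bar x,\bar y)$ with cost at most $p^\star+\varepsilon$ and a $\bar\lambda$ with $L_0(\cdot,\cdot\,;\bar\lambda)\ge p^\star-\varepsilon$. Put $\bar a=A\bar x-c$. Evaluating the last bound at $(x^{k+1},y^k)$, and~\eqref{Eq:Sub} at $(\bar x,\bar y)$, we get
\begin{equation}\label{Eq:Sandwich}
p^\star-\varepsilon+{u^k}^\top(\lambda^k-\bar\lambda)\le K_k\le p^\star+\varepsilon-{u^k}^\top(a^k-\bar a)\,.
\end{equation}
With $\bar z=\bar\lambda+\bar a$, it follows that
$$
\|z^k-\bar z\|^2-\|z^{k-1}-\bar z\|^2\le2{u^k}^\top(z^k-\bar z)\le4\varepsilon\,.
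$$
As $\varepsilon$ is arbitrary, $\|z^k\|=o(\sqrt k)$. The monotonicity of $\partial g$ gives $(\lambda^k-\lambda^j)^\top(b^k-b^j)\ge0$, and hence
$$
\|\lambda^k-\lambda^j\|^2+\|b^k-b^j\|^2\le\|z^{k-1}-z^{j-1}\|^2.
$$
The choices $j=1$ and $j=k+1$ prove~\eqref{Eq:A}. Then~\eqref{Eq:Sandwich} proves~\eqref{Eq:B}.

\mypar{Proof of~\eqref{Eq:C}}
Let $N\ge2$ and $j=\lfloor N/2\rfloor$, and sum~\eqref{Eq:Energy} over $j\le k<N$. By~\eqref{Eq:Firm}, $\|u^k\|$ is non-increasing, so the left-hand side is at least $\alpha_N^2/2$. By~\eqref{Eq:B} with $\varepsilon=1$, we have $K_j-K_N\le2+C\sqrt N\|u^j\|$.

We split the remaining sum along $\Lambda^\perp$ and $\Lambda$. Since $r^{k+1}=\lambda^{k+1}-\lambda^k$ belongs to $S$, Lemma~\ref{Lem:Cone} and~\eqref{Eq:A} give
$$
\sum_{k=j}^{N-1}(r^{k+1}-\Pi r^{k+1})^\top(u^k+u^{k+1})\le2\|u^j\|\,v^\top(\lambda^N-\lambda^j)\le C\sqrt N\|u^j\|\,.
$$
For the other part, we use the identity
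$$
(\Pi r^{k+1})^\top(u^k+u^{k+1})=2(\Pi\lambda^{k+1})^\top u^{k+1}-2(\Pi\lambda^k)^\top u^k-(\Pi\lambda^{k+1}+\Pi\lambda^k)^\top(u^{k+1}-u^k)\,.
$$
The first two terms telescope. By~\eqref{Eq:Firm} and Cauchy--Schwarz, $\sum_{k=j}^{N-1}\|u^{k+1}-u^k\|\le\sqrt N\|u^j\|$. So this part is at most $6M_N\sqrt N\|u^j\|$. Because $\sqrt N\|u^j\|\le2\alpha_j$, there is a constant $C_1$ with
$$
\alpha_N^2\le4+C_1(1+M_N)\,\alpha_{\lfloor N/2\rfloor}\,.
$$
Induction on $N$ now gives~\eqref{Eq:C} for any $C\ge\alpha_1$ such that $C^2\ge4+C_1C$.

\mypar{Proof of~\eqref{Eq:D}}
Assumption 2 says that $\Lambda\subset\cone S$. Take an orthonormal basis $\{e_i\}$ of $\Lambda$. For some $\delta>0$, each of the finitely many vectors $s=\pm\delta e_i$ is the residual of a point $(x,y)\in X\times Y$. At that point, \eqref{Eq:Sub}, \eqref{Eq:A}, and~\eqref{Eq:B} give
$$
-{\lambda^k}^\top s\le f(x)+g(y)-K_k+{u^k}^\top(Ax-c-a^k)\le C+o(1)\,\alpha_k\,.
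$$
This bounds every coordinate of $\Pi\lambda^k$ from both sides.
\end{proof}

\section{Proof of Divergence}\label{Sec:Div}

\begin{thm}[Divergence of the cost]\label{Thm:Div}
Assume:
\begin{enumerate}
\item Either $Z\subset\R^3$ is a closed ball with $0$ on its boundary, or $Z=S_0\times S_0$, where $S_0$ is any closed convex set that contains $0$ and has a grazing line
\item $\rho>0$ is given, and so is a sequence of positive integers $m_k=o(k)$
\end{enumerate}
Let $f$ be the indicator function of $X=\R^2\times\{0\}$, and let $A=-I$, $B=I$, $c=0$. Then, there is a closed convex function $g$ with domain $Y=\R^2\times Z$ such that
\begin{enumerate}
\item $p^\star=d^\star=0$; moreover, we may prescribe which one of~\eqref{Eq:Prob} and its dual is solvable
\item $\limsup_k p^k=+\infty$ from every initial point
\item From the initial point $0$, the minimum of $f(x)+g(y)$ over the convex hull of $\{(x^j,y^j):k-m_k<j\le k\}$ also has upper limit $+\infty$
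\end{enumerate}
\end{thm}

The ball gives the example in $\R^5$. Since the constraint is $x=y$, the theorem applies equally to Douglas--Rachford splitting. Claim 1 shows that neither half of a saddle point suffices on its own. Claim 3 shows that the averaging in~\cite{Ryu} cannot be shortened: their result implies that the mean cost over a fixed fraction of the most recent iterates tends to $p^\star$, whereas over $o(k)$ iterates even the best convex combination can fail.

The residual set in Theorem~\ref{Thm:Div} is $\R^2\times Z$. The two theorems therefore combine as follows.

\begin{cor}[Exact constraint qualification]
Let $\mathcal S$ be a family of closed convex sets containing the origin. Suppose that $\mathcal S$ includes $\R$ and is closed under Cartesian products. The following are equivalent:
\begin{enumerate}
\item $p^k\to p^\star$ along every run of ADMM, on every problem with strong duality whose residual set is in $\mathcal S$
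\item No member of $\mathcal S$ has a grazing line
\end{enumerate}
\end{cor}

The closed convex sets without grazing lines form such a family, because $\cone(S_1\times S_2)=\cone S_1\times\cone S_2$. Hence they form the largest one that guarantees convergence. An individual problem with a grazing line may of course still behave well, for instance if it has a saddle point. Note also that our function $g$ depends on $\rho$ and $\{m_k\}$.

The construction has two ingredients. The first produces one spike of the cost. Two coordinates rotate quickly, while a third one, a multiplier, drifts slowly and far. When the multipliers hit a wall, part of the speed of the rotation is turned towards the origin. The cost equals the Lagrangian minus $\lambda^\top r$, so it jumps. The second ingredient lets us repeat this infinitely often in the same three coordinates. Two further coordinates, which we call clocks, advance with decreasing speeds, and their curvature makes the successive episodes compatible with a single convex function.

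We use two known devices. On these problems ADMM reduces to Rockafellar's proximal method of multipliers~\cite{AugLag}. We also prescribe the iterates first and recover $g$ as a supremum of affine functions, as in convex interpolation~\cite[Thm.~24.8]{ConvexAnalysis},~\cite{Taylor}.

The proof needs two lemmas. The notation introduced in Section~\ref{Sec:Conv} is no longer in force, except when we invoke Lemma~\ref{Lem:Cone}.

\begin{lem}\label{Lem:Frame}
For $Z$ as in Theorem~\ref{Thm:Div}, there are orthonormal vectors $e_0,e_1,e_2$ and $\delta\in(0,1]$ such that:
\begin{enumerate}
\item[(i)] Every $s\in Z$ has $e_0^\top s\ge0$. If equality holds, then $e_1^\top s\ge0$ and $e_2^\top s\ge0$.
\item[(ii)] For each $\sigma>0$ there is $\kappa>0$ such that $\omega e_0+s_1e_1+s_2e_2\in Z$ whenever $\|(s_1,s_2)\|\le\kappa$ and $\sigma\|(s_1,s_2)\|\le\omega\le\delta$.
\end{enumerate}
\end{lem}

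\begin{proof}
We first find orthonormal vectors that satisfy (i) and
\begin{equation}\label{Eq:Half}
\omega e_0+s_1e_1+s_2e_2\in\cone Z\qquad\text{for all }\omega>0,\ s_1,s_2\in\R\,.
\end{equation}
For the ball, take the inner normal $e_0$ and any two orthonormal tangent vectors.

For $Z=S_0\times S_0$, apply Lemma~\ref{Lem:Cone} to $S_0$. Since a line grazes $S_0$, the convex cone $\Lambda\cap\cone S_0$ is not all of $\Lambda$. So some unit vector $e\in\Lambda$ has $e^\top s\ge0$ on this cone. Also, $\cone S_0\supset\ri T=\ri T_0+\Lambda$. This forces $T_0\ne\{0\}$, hence $v\neq0$, and it shows that $\omega v+te\in\cone S_0$ for $\omega>0$ and $t\in\R$. Every $s\in S_0$ has $v^\top s\ge0$, and equality implies $s\in\Lambda$ and thus $e^\top s\ge0$. We can therefore take $e_0=(v,v)/\|(v,v)\|$, $e_1=(e,0)$, and $e_2=(0,e)$.

To prove (ii), choose $\delta\le1$ with $2\delta e_0\in Z$. Apply~\eqref{Eq:Half} to the four vectors $\sigma e_0\pm e_1\pm e_2$. By convexity, there is $\kappa>0$ such that $2(\sigma\|s\|e_0+s)\in Z$ for all $s=s_1e_1+s_2e_2$ with $\|s\|\le\kappa$. The vector $\omega e_0+s$ is the midpoint of this one and $2(\omega-\sigma\|s\|)e_0\in Z$.
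\end{proof}

A \emph{path} is a finite or infinite sequence $(\xi^k,\lambda^k,K_k)_{k\ge0}$, where $\xi^k$ and $\lambda^k$ are vectors and $K_k$ is a number. For $k\ge1$, we define its steps $d^k=\xi^k-\xi^{k-1}$ and $s^k=\lambda^k-\lambda^{k-1}$, and the affine functions
$$
P_k(\xi)=K_k-{d^k}^\top(\xi-\xi^k),\qquad Q_k(\lambda)=K_k+{s^k}^\top(\lambda-\lambda^k)\,.
$$
The \emph{defects} of the path are
$$
V(i,j)=P_i(\xi^j)-Q_j(\lambda^i),\qquad i,j\ge1\,.
$$
They do not change when the path is translated. They add up when two paths are placed in orthogonal coordinates and their numbers $K_k$ are added. We will see that a path with nonpositive defects is a run of ADMM with costs $Q_k(0)$.

\begin{lem}[One spike]\label{Lem:Spike}
Let $0<\varepsilon<1$ and let $M\ge0$ be an integer. There are a path $(\xi^k,\lambda^k,K_k)_{0\le k\le N}$ in $\R\times\R^2\times\R$, starting at $0$, and weights $w_1\ge\dots\ge w_N>0$ with $\sum_kw_k^2\le\varepsilon^2$, such that the following hold for $1\le i,j,k\le N$, where $z^k=(\xi^k,\lambda^k)$:
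\begin{enumerate}
\item[(a)] $V(i,j)\le0$
\item[(b)] $P_k(0)\le\varepsilon$, \ $Q_k(0)\ge-\varepsilon$, \ and $|K_k|\le\varepsilon$
\item[(c)] $P_k(\xi^N)\le K_N+w_N^2$ \ and \ $Q_k(\lambda^N)\ge K_N-w_N^2$
\item[(d)] $\lambda^k\ge0$, \ $\|z^k-z^{k-1}\|\le\varepsilon$, \ and $\|z^k\|\le\varepsilon(w_1+\dots+w_k)$
\item[(e)] $\omega e_0+s_1^ke_1+s_2^ke_2\in Z$ whenever $w_k\le\omega\le\delta$
\item[(f)] There is an interval $I\subset\{1,\dots,N\}$, with $\max I\le2\min I$ and $|I|\ge m_{M+\max I}$, such that $Q_j(0)\ge1/\varepsilon$ and $V(i,j)\ge-3$ for all $i,j\in I$
\end{enumerate}
\end{lem}

\begin{proof}
For a positive multiple $\Omega$ of $2\pi$, put
$$
\theta=\frac{\varepsilon^5}{32},\qquad b=\frac{\varepsilon^2}{2\sqrt\Omega},\qquad a=\frac{2b}{\theta^2}\,.
$$
Thus $b\le a/2$ and $b^2\Omega=\varepsilon^4/4$, while $a\to0$ and $b\Omega\to\infty$ as $\Omega\to\infty$. We will fix, in this order, a large $\Omega$, small numbers $\mu,\sigma,h\in(0,1)$, and a large $N$. Starting from $0$, we define $\hat z^k=(\hat\xi^k,\hat\lambda^k)\in\R\times\R^2$ by
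\begin{equation}\label{Eq:Rec}
\hat\xi^k=\hat\xi^{k-1}-h(\mu\hat\xi^k+\hat\lambda_2^k-a),\qquad
\hat\lambda^k=\hat\lambda^{k-1}+h\,(b,\hat\xi^k)-h\nu^k,
\end{equation}
where $\nu^k$ is the reaction of a wall that we now position.

\mypar{Free motion}
Suppose first that $\nu^k=0$ for all $k$. Then $\hat\lambda_1^k=bhk$. The vector $E^k=(\hat\xi^k,\hat\lambda_2^k-a)$ satisfies $(E^k-E^{k-1})^\top E^k=-h\mu(\hat\xi^k)^2\le0$, so its norm does not increase. Hence $|\hat\xi^k|\le a$ and $0\le\hat\lambda^k_2\le2a$.

Recursion~\eqref{Eq:Rec} is the implicit Euler scheme for a linear differential equation. As $\mu,h\to0$, uniformly for bounded $t=hk$,
$$
\hat\xi^k=a\sin t+o(1),\qquad \hat\lambda_1^k+\hat\lambda_2^k=\psi(t)+o(1),\qquad\text{where }\psi(t)=bt+a-a\cos t\,.
$$
For $0\le t\le\Omega+\pi/2$ we have $\psi(t)\le b\Omega+2a$. On the other hand, since $a\theta^2/2=b$,
$$
\psi(\Omega+\pi-\theta)\ge b\Omega+2a+b(\pi-\theta-1)>b\Omega+2a\,.
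$$
Between these two times, $a\sin t\ge a\sin\theta>a\theta/2$. So, for small $\mu$ and $h$, the increments $h(b+\hat\xi^k)$ of $\hat\lambda_1^k+\hat\lambda_2^k$ are positive there. Define
$$
k_0=\lfloor(\Omega+\pi-\theta)/h\rfloor,\qquad R=\hat\lambda_1^{k_0}+\hat\lambda_2^{k_0},\qquad
\Delta=\{\lambda\in\R^2:\lambda\ge0,\ \lambda_1+\lambda_2\le R\}\,.
$$
For large $\Omega$, and then for all sufficiently small $\mu$ and $h$, we have $\hat\lambda^k\in\Delta$ for $k\le k_0$, and
\begin{equation}\label{Eq:Hit}
\hat\xi^{k_0}>a\theta/2,\qquad \hat\lambda_1^{k_0}>a,\qquad\hat\lambda_2^{k_0}>a,\qquad b\Omega\le R\le b\Omega+4a\,.
\end{equation}
The \emph{wall} is the side $\lambda_1+\lambda_2=R$ of $\Delta$.

\mypar{Motion with the wall}
From now on, we require in~\eqref{Eq:Rec} that $\hat\lambda^k\in\Delta$ and that $\nu^k$ belong to the normal cone of $\Delta$ at $\hat\lambda^k$. This is the proximal point algorithm, with step $h$, for the maximal monotone operator associated with the convex-concave function
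$$
H(\xi,\lambda)=\frac\mu2\xi^2+\xi(\lambda_2-a)+b\lambda_1,\qquad(\xi,\lambda)\in\R\times\Delta\,.
$$
The unique saddle point of $H$ is $z^\star=(b,\,R-a+\mu b,\,a-\mu b)$. We use the standard properties of this algorithm~\cite{PPA}. The iterates are uniquely defined, so they agree with the free ones up to $k_0$. They converge to $z^\star$, and their distance to $z^\star$ does not increase. The step lengths do not increase either, and the first is at most $h\|(a,b,0)\|\le2ah$. Since $\|\hat z^{k_0}-z^\star\|\le4a$, we obtain for all $k\ge1$
\begin{equation}\label{Eq:Size}
\|\hat z^k-\hat z^{k-1}\|\le2ah,\qquad\bigl\|\hat z^k-(0,\,bh\min\{k,k_0\},\,0)\bigr\|\le11a\,.
\end{equation}

The convergence is geometric. Indeed, $\nu^k\to(b,b)$, so $\hat\lambda^k$ eventually stays in the relative interior of the wall. From then on, $\hat\lambda_2^k-\hat\lambda_2^{k-1}=h(\hat\xi^k-b)/2$. Thus the error in $(\hat\xi^k,\hat\lambda_2^k)$ follows the implicit Euler scheme for the matrix $\bigl(\begin{smallmatrix}-\mu&-1\\1/2&0\end{smallmatrix}\bigr)$, whose eigenvalues have negative real parts.

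Our path is
$$
z^k=\hat z^k/\sqrt h,\qquad K_k=H(\hat z^k)\,.
$$
By~\eqref{Eq:Rec} and the convexity of $H$ in $\xi$, we have for all $\xi\in\R$ and $\lambda\in\Delta$
\begin{equation}\label{Eq:Tangent}
P_k(\xi/\sqrt h)\le H(\xi,\hat\lambda^k),\qquad
Q_k(\lambda/\sqrt h)=H(\hat\xi^k,\lambda)-{\nu^k}^\top(\lambda-\hat\lambda^k)\ge H(\hat\xi^k,\lambda)\,.
\end{equation}

\mypar{Proof of (a) and (b)}
By~\eqref{Eq:Tangent}, $P_i(\xi^j)\le H(\hat\xi^j,\hat\lambda^i)\le Q_j(\lambda^i)$, which is (a). By~\eqref{Eq:Size} and~\eqref{Eq:Tangent},
$$
P_k(0)\le bR,\qquad Q_k(0)\ge-11a^2,\qquad|K_k|\le bR+O(a^2),
$$
with an absolute constant in the last term. Since $bR\le\varepsilon^4/4+2a^2$, (b) holds for large $\Omega$.

\mypar{Proof of (f)}
Let $I=\{k_0+1,\dots,k_0+\lfloor\theta/(8h)\rfloor\}$. For $k\in I$, \eqref{Eq:Size} gives $\|\hat z^k-\hat z^{k_0}\|\le a\theta/4$. By~\eqref{Eq:Hit}, $\hat\xi^k>a\theta/4$ and both entries of $\hat\lambda^k$ are positive. So $\nu^k$ is a nonnegative multiple of $(1,1)$, and it vanishes off the wall. If $\hat\lambda^{k-1}$ is on the wall, then $\nu^k\ne0$, because $b+\hat\xi^k>0$. By induction, $\hat\lambda^k$ is on the wall for all $k\in I$, and $\nu^k=\frac12(b+\hat\xi^k)(1,1)$. For large $\Omega$, \eqref{Eq:Tangent} now gives
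$$
Q_k(0)=H(\hat\xi^k,0)+\frac{b+\hat\xi^k}{2}R\ge-11a^2+\frac{a\theta}{8}\,b\Omega=\frac2\varepsilon-11a^2\ge\frac1\varepsilon\,.
$$
The steps of the path have length at most $2a\sqrt h$. Hence $V(i,j)\ge-2\varepsilon-8a^2h|I|\ge-3$ for $i,j\in I$. Clearly $\max I\le2\min I$. Finally, as $h\to0$, we have $\max I\to\infty$ and $|I|/\max I$ has a positive limit. Since $m_k=o(k)$, this gives $|I|\ge m_{M+\max I}$ for small $h$. We will take $N\ge\max I$.

\mypar{Choice of the weights and proof of (c), (d), and (e)}
We first bound $\sum_k\|z^k-z^{k-1}\|^2$ independently of $h$. Put $U^k=\hat z^k-\hat z^{k-1}$. Monotonicity of the operator, with the strong convexity of $H$ in $\xi$, gives
$$
h\mu(\hat\xi^{k+1}-\hat\xi^k)^2\le(U^k-U^{k+1})^\top U^{k+1}\le\tfrac12\bigl(\|U^k\|^2-\|U^{k+1}\|^2\bigr)\,.
$$
Summing, we get $\sum_{k\ge2}(d^k)^2\le2a^2/\mu$. For $k\ge2$, the inequality $V(k-1,k)\le0$ reads
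$$
\|s^k\|^2\le K_k-K_{k-1}+d^{k-1}d^k.
$$
Since $|K_k|\le1$ and $\|z^1\|\le2a$, it follows that $\sum_k\|z^k-z^{k-1}\|^2\le\Gamma^2$ for some $\Gamma>0$ that depends only on $a$ and $\mu$.

Take $\sigma=\varepsilon/(8\Gamma)$ and define
$$
w_k=\frac{2a\sqrt h}{\varepsilon}\,\mathbf 1_{\{k\le\lceil6/h\rceil\}}+\frac{b\sqrt h}{\varepsilon}\,\mathbf 1_{\{k\le k_0\}}+\sigma\|z^k-z^{k-1}\|+\frac1N,\qquad1\le k\le N.
$$
Each of the four terms is non-increasing in $k$. Their $\ell^2$ norms are at most $6a/\varepsilon$, $\frac\varepsilon2\sqrt{1+\pi/\Omega}$, $\varepsilon/8$, and $1/\sqrt N$. These add up to at most $\varepsilon$ when $\Omega$ and $N$ are large.

By~\eqref{Eq:Size}, $\|z^k\|$ is at most $2ak\sqrt h$, and also at most $11a/\sqrt h+b\sqrt h\min\{k,k_0\}$. Use the first bound for $k\le\lceil6/h\rceil$ and the second for larger $k$. This proves the last inequality in (d). The rest of (d) holds once $2a\sqrt h\le\varepsilon$. Property (e) follows from Lemma~\ref{Lem:Frame}(ii) once $2a\sqrt h\le\kappa$.

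Now fix $h$. The function $H$ is Lipschitz on bounded sets and $z^\star$ is its saddle point. So~\eqref{Eq:Tangent} gives, uniformly in $k$,
\begin{align*}
P_k(\xi^N)&\le H(\hat\xi^N,\hat\lambda^k)\le K_N+O(\|\hat z^N-z^\star\|),\\
Q_k(\lambda^N)&\ge H(\hat\xi^k,\hat\lambda^N)\ge K_N-O(\|\hat z^N-z^\star\|)\,.
\end{align*}
The errors decay geometrically in $N$, while $w_N^2\ge1/N^2$. Hence (c) holds for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Div}]
It suffices to treat $\rho=1$ and then multiply $g$ by $\rho$. Enlarging $m_k$ only strengthens claim 3, so we assume $m_k\ge\sqrt k$.

Write $y=(\xi,s)$ with $\xi\in\R^2$, and split the multiplier accordingly as $(\zeta,\lambda)$. The first step of~\eqref{Eq:ADMM} gives $x^k=(\xi^{k-1}+\zeta^{k-1},0)$. Substituting this in the second step shows that $(\xi^k,s^k)$ is the unique minimizer of
$$
g(\xi,s)+\tfrac12\|\xi-\xi^{k-1}\|^2+\tfrac12\|s+\lambda^{k-1}\|^2.
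$$
A run of ADMM is therefore characterized by
\begin{equation}\label{Eq:Run}
s^k=\lambda^k-\lambda^{k-1},\qquad-(\xi^k-\xi^{k-1},\,\lambda^k)\in\partial g(\xi^k,s^k),
\end{equation}
and its costs are $p^k=g(\xi^k,s^k)$. We concatenate infinitely many spikes, cancel the resulting defects with the clocks, and then read off $g$.

\mypar{Concatenation of the spikes}
For $n=1,2,\dots$, take the path of Lemma~\ref{Lem:Spike} with parameters $\varepsilon_n$ and $M=M_{n-1}$, where $M_n$ is the total number of steps in the first $n$ pieces and $M_0=0$. Translate it so that it starts where the previous piece ends. Call the resulting infinite path the \emph{core}, and index its points $z^k$, weights $w_k$, and intervals $I_n$ globally. Put $\beta_n=w_{M_n}$ and $D_n=\max_{k\le M_n}\|z^k\|$. We choose $\varepsilon_n$, after the first $n-1$ pieces, so small that
\begin{equation}\label{Eq:Eps}
\gamma_n:=\varepsilon_n(2+2D_{n-1}+M_{n-1})\le2^{-n}\min\{\delta/8,\ \beta_1^2,\dots,\beta_{n-1}^2\}\,.
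\end{equation}
By (b), $K_{M_n}$ converges. Subtracting a constant from all $K_k$, we make its limit $0$. Then (b), (d), and (f), together with $\varepsilon_nD_{n-1}\to0$, give
\begin{equation}\label{Eq:Limits}
\limsup_kP_k(0)\le0\le\liminf_kQ_k(0),\qquad\min_{j\in I_n}Q_j(0)\to+\infty\,.
\end{equation}

For each $n$, define the non-increasing sequence
$$
\omega_k^{(n)}=
\begin{cases}
4w_{M_{n-1}+1},&1\le k\le M_{n-1}\\
4w_k,&M_{n-1}<k\le M_n\\
2\beta_n,&k=M_n+1\\
0,&k>M_n+1\,.
\end{cases}
$$
Its $\ell^2$ norm is at most $4\varepsilon_n\sqrt{M_{n-1}+2}\le4\gamma_n$. So $\omega=\sum_n\omega^{(n)}$ is non-increasing and square-summable, and $w_k\le\omega_k\le\delta/2$. Let $t_k=\omega_1+\dots+\omega_k$. By (d) and~\eqref{Eq:Eps},
\begin{equation}\label{Eq:Sublinear}
\|z^k\|\le D_n+2^{-n}t_k\qquad\text{for all }k\text{ and }n\,.
\end{equation}

We claim that the defects of the core satisfy
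\begin{equation}\label{Eq:Defect}
V(i,j)\le(\omega_i-\omega_j)(t_j-t_i)\qquad\text{for all }i,j\ge1\,.
\end{equation}
The right-hand side is nonnegative and symmetric in $i$ and $j$. If $i$ and $j$ are in the same piece, the claim follows from (a). Suppose that $i$ is in piece $n$ and $j$ is in piece $n'>n$, and put $W=\sum_{M_n<k\le j}w_k$. By (d) and~\eqref{Eq:Eps}, $\|z^j-z^{M_n}\|\le\beta_nW$. The slopes of $P_i$ and $Q_i$ have norm at most $1$, so (c) gives
$$
P_i(\xi^j)\le K_{M_n}+\beta_n^2+\beta_nW,\qquad Q_i(\lambda^j)\ge K_{M_n}-\beta_n^2-\beta_nW.
$$
The slopes of $P_j$ and $Q_j$ have norm at most $\varepsilon_{n'}$, and $z^i$ is within $2D_{n'-1}$ of the start of piece $n'$. So (b) and~\eqref{Eq:Eps} give
$$
P_j(\xi^i)\le K_{M_{n'-1}}+\gamma_{n'}\le K_{M_n}+\sum_{l>n}\gamma_l\le K_{M_n}+\beta_n^2,
$$
and likewise $Q_j(\lambda^i)\ge K_{M_n}-\beta_n^2$. Hence both $V(i,j)$ and $V(j,i)$ are at most $2\beta_n^2+\beta_nW$. Since $\omega_i-\omega_j\ge\omega_i^{(n)}-\omega_j^{(n)}\ge2\beta_n$ and $t_j-t_i\ge2\beta_n+4W$, this proves~\eqref{Eq:Defect}.

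\mypar{The clocks}
A nonnegative, non-increasing, square-summable sequence is $o(1/\sqrt k)$, and its partial sums are $O(\sqrt k)$. With $P_k$ and $Q_k$ still those of the core, it follows that
$$
\eta_k:=\max\{0,\,P_k(0),\,-Q_k(0)\}+\omega_kt_k\to0\,.
$$
There is a non-increasing, square-summable sequence $\omega'\ge0$ with $\omega_1'\le\delta/2$ and $\sum_{l>k}(\omega_l')^2\ge\eta_k$ for all $k\ge1$. To see this, let $\bar\eta=\max_k\eta_k$, and choose integers $J_1<J_2<\cdots$, with $J_1$ large, such that $\eta_k\le2^{-n}\bar\eta$ for $k>J_n$. Then take
$$
(\omega_l')^2=\sum_{n\ge1}\frac{2^{1-n}\bar\eta}{J_n}\,\mathbf 1_{\{l\le2J_n\}}\,.
$$

Let $(\omega^P,\omega^Q)=(\omega,\omega+\omega')$ if the primal problem is to be solvable, and $(\omega^P,\omega^Q)=(\omega+\omega',\omega)$ if the dual is. The \emph{clock path} in $\R\times\R\times\R$ is
$$
\Bigl(\ \sum_{l\le k}\omega_l^P,\ \ \sum_{l\le k}\omega_l^Q,\ \ \sum_{l>k}\bigl[(\omega_l^P)^2-(\omega_l^Q)^2\bigr]\Bigr)_{k\ge0}\,.
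$$
For $i<j$, its defects are
\begin{equation}\label{Eq:Clock}
\begin{aligned}
V(i,j)&=-\sum_{l=i+1}^j\bigl[\omega_l^P(\omega_i^P-\omega_l^P)+\omega_l^Q(\omega_l^Q-\omega_j^Q)\bigr],\\
V(j,i)&=-\sum_{l=i+1}^j\bigl[\omega_l^Q(\omega_i^Q-\omega_l^Q)+\omega_l^P(\omega_l^P-\omega_j^P)\bigr].
\end{aligned}
\end{equation}
Each bracket is at least $\omega_l(\omega_i-\omega_j)$. So both defects are at most $-(\omega_i-\omega_j)(t_j-t_i)$.

Now add the clock path to the core. The first clock and the first coordinate of the core, in this order, form $\xi^k\in\R^2$. The second clock and the other two coordinates of the core are the coordinates of $\lambda^k$ along $e_0,e_1,e_2$. From here on, all symbols refer to this combined path. It starts at $\xi^0=0$, $\lambda^0=0$, and has the following properties.
\begin{itemize}
\item All its defects are nonpositive, by~\eqref{Eq:Defect} and~\eqref{Eq:Clock}.
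\item Its steps are bounded, and $s^k\in Z$ by (e), because $w_k\le\omega_k^Q\le\delta$.
\item It satisfies~\eqref{Eq:Limits}, because the contributions of the clocks to $P_k(0)$ and $Q_k(0)$ tend to $0$.
\item By the choice of $\omega'$, we have $P_k(0)\le0$ for all $k$ in the primal case, and $Q_k(0)\ge0$ for all $k$ in the dual case.
\end{itemize}

\mypar{Definition of $g$}
We have $e_0^\top s^j=\omega_j^Q>0$ and $\liminf_jQ_j(0)\ge0$. So for each integer $l\ge1$ there is $\tau_l\ge0$ such that $Q_j(0)\ge-1/l-\tau_l\,e_0^\top s^j$ for all $j$. In the dual case, take $\tau_l=0$. Define
$$
\phi_i(\xi,s)=P_i(\xi)-{\lambda^i}^\top s,\qquad
g(\xi,s)=\max\Bigl\{\sup_{i\ge1}\phi_i(\xi,s),\ \sup_{l\ge1}\bigl(-1/l-\tau_l\,e_0^\top s\bigr)\Bigr\}
$$
for $s\in Z$, and $g(\xi,s)=+\infty$ otherwise. This function is closed and convex.

It is also finite on $\R^2\times Z$. The second supremum is at most $0$, by Lemma~\ref{Lem:Frame}(i). In the first, $P_i(\xi)$ is bounded above in $i$, by~\eqref{Eq:Limits} and the boundedness of the steps. If $e_0^\top s>0$, then ${\lambda^i}^\top s$ is bounded below by~\eqref{Eq:Sublinear}, since $e_0^\top\lambda^i\ge t_i$. If $e_0^\top s=0$, then ${\lambda^i}^\top s\ge0$ by Lemma~\ref{Lem:Frame}(i) and (d).

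Finally,
\begin{equation}\label{Eq:Phi}
\phi_i(\xi^j,s^j)=Q_j(0)+V(i,j)\le Q_j(0),
\end{equation}
with equality for $i=j$. Hence $g(\xi^j,s^j)=Q_j(0)$, and the gradient $-(d^j,\lambda^j)$ of $\phi_j$ is a subgradient of $g$ at $(\xi^j,s^j)$. By~\eqref{Eq:Run}, our path is the run of ADMM from the initial point $0$.

\mypar{Proof of claim 1}
The dual function at the multiplier $(0,\tau_le_0)$ is at least $-1/l$, so $d^\star\ge0$. On the other hand, at the feasible points $\xi=(t,0)$, $s=0$, the cost is
$$
\max\Bigl\{0,\ \sup_i\bigl(P_i(0)-t\,\omega_i^P\bigr)\Bigr\}\,.
$$
By~\eqref{Eq:Limits} and $\omega_i^P>0$, this tends to $0$ as $t\to\infty$. Weak duality now gives $p^\star=d^\star=0$. In the primal case, $g(0,0)=0$, so the origin solves~\eqref{Eq:Prob}. In the dual case, $g\ge0$, so the zero multiplier solves the dual.

\mypar{Proof of claim 3}
Let $k_n=\max I_n$ and $i=\min I_n$. By (f), $I_n$ contains all $j$ with $k_n-m_{k_n}<j\le k_n$, and $|I_n|\le2i$. For $j\in I_n$, \eqref{Eq:Clock} shows that the clocks contribute at least $-2i\,[(\omega_i^P)^2+(\omega_i^Q)^2]=-o(1)$ to $V(i,j)$. The core contributes at least $-3$. Since $\phi_i$ is affine, \eqref{Eq:Phi} and~\eqref{Eq:Limits} give, for every convex combination $y$ of the points $y^j$ with $j\in I_n$,
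$$
g(y)\ge\phi_i(y)\ge\min_{j\in I_n}Q_j(0)-3-o(1)\to+\infty\,.
$$
As $f$ vanishes on $X$, claim 3 follows.

\mypar{Proof of claim 2}
Let $(\tilde\xi^k,\tilde\lambda^k)$ be the run from any other initial point, with costs $\tilde p^k$, and put $E^k=(\tilde\xi^k-\xi^k,\tilde\lambda^k-\lambda^k)$. By~\eqref{Eq:Run} and the monotonicity of $\partial g$, we have $(E^k-E^{k-1})^\top E^k\le0$. Hence $\|E^k\|\le\|E^0\|$ for all $k$. The subgradient inequality at $(\xi^k,s^k)$ gives
$$
\tilde p^k\ge Q_k(0)-{d^k}^\top(\tilde\xi^k-\xi^k)-{\lambda^k}^\top\bigl[(\tilde\lambda^k-\lambda^k)-(\tilde\lambda^{k-1}-\lambda^{k-1})\bigr]\,.
$$
Average this over $k\in I_n$, summing the last term by parts:
$$
\frac1{|I_n|}\sum_{k\in I_n}\tilde p^k\ge\min_{k\in I_n}Q_k(0)-\|E^0\|\Bigl(\sup_k\bigl(\|d^k\|+\|s^k\|\bigr)+\frac{2}{|I_n|}\max_{k\le k_n}\|\lambda^k\|\Bigr)\,.
$$
We have $\|\lambda^k\|=O(\sqrt k)$, by~\eqref{Eq:Sublinear} and because $\omega^Q$ is square-summable. Also, $|I_n|\ge m_{k_n}\ge\sqrt{k_n}$. So the term in parentheses is bounded, and the right-hand side tends to $+\infty$ by~\eqref{Eq:Limits}. Therefore $\limsup_k\tilde p^k=+\infty$.
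\end{proof}

\begin{thebibliography}{99}

\bibitem{Andrews}
R.~Andrews, J.~Carpentier, and A.~Taylor, \emph{Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms}, arXiv:2506.22428, 2025.

\bibitem{Bauschke}
H.~Bauschke and W.~Moursi, \emph{On the Douglas--Rachford algorithm for solving possibly inconsistent optimization problems}, arXiv:2106.11547, 2021.

\bibitem{Nonlinear}
D.~Bertsekas, \emph{Nonlinear programming}, 2nd ed., Athena Scientific, 1999.

\bibitem{Parallel}
D.~Bertsekas and J.~Tsitsiklis, \emph{Parallel and distributed computation: Numerical methods}, Athena Scientific, 1997.

\bibitem{Boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, \emph{Distributed optimization and statistical learning via the alternating direction method of multipliers}, Foundations and Trends in Machine Learning \textbf{3} (2011), 1--122.

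\bibitem{Chen}
L.~Chen, D.~Sun, and K.-C.~Toh, \emph{A note on the convergence of ADMM for linearly constrained convex optimization problems}, arXiv:1507.02051, 2015.

\bibitem{Davis}
D.~Davis and W.~Yin, \emph{Convergence rate analysis of several splitting schemes}, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016.

\bibitem{Eckstein}
J.~Eckstein and D.~Bertsekas, \emph{On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators}, Mathematical Programming \textbf{55} (1992), 293--318.

\bibitem{Gabay}
D.~Gabay and B.~Mercier, \emph{A dual algorithm for the solution of nonlinear variational problems via finite element approximation}, Computers and Mathematics with Applications \textbf{2} (1976), 17--40.

\bibitem{Glowinski}
R.~Glowinski and A.~Marrocco, \emph{Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires}, Revue Fran\c{c}aise d'Automatique, Informatique, et Recherche Op\'erationnelle \textbf{9} (1975), 41--76.

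\bibitem{Malitsky}
Y.~Malitsky, \emph{The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems}, arXiv:1706.02602, 2017.

\bibitem{Mota}
J.~Mota, J.~Xavier, P.~Aguiar, and M.~P\"uschel, \emph{A proof of convergence for the alternating direction method of multipliers applied to polyhedral-constrained functions}, arXiv:1112.2295, 2011.

\bibitem{ConvexAnalysis}
R.~T.~Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

\bibitem{AugLag}
R.~T.~Rockafellar, \emph{Augmented Lagrangians and applications of the proximal point algorithm in convex programming}, Mathematics of Operations Research \textbf{1} (1976), 97--116.

\bibitem{PPA}
R.~T.~Rockafellar, \emph{Monotone operators and the proximal point algorithm}, SIAM Journal on Control and Optimization \textbf{14} (1976), 877--898.

\bibitem{Ryu}
E.~Ryu, Y.~Liu, and W.~Yin, \emph{Douglas--Rachford splitting and ADMM for pathological convex optimization}, Computational Optimization and Applications \textbf{74} (2019), 747--778; arXiv:1801.06618.

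\bibitem{Taylor}
A.~Taylor, J.~Hendrickx, and F.~Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Mathematical Programming \textbf{161} (2017), 307--345.

\end{thebibliography}

\end{document}
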